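\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sn}{\mathcal S}
\newcommand{\Cs}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\lep}{\lessapprox}

\title{Colliding Kinks and Exact Convergence Rates\\ for Random Phase-Adapted Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real-valued networks associated with the short-time special affine Fourier transform (STSAFT) multiply each Gaussian-windowed ReLU neuron by $\cos\Phi$ and $\sin\Phi$, where $\Phi$ is a quadratic phase. In computations, the $N$ neurons are drawn at random and frozen, and only the output coefficients are fitted. We determine the convergence rate of this scheme on an interval containing the kinks of the neurons. At zero phase, the error is $N^{-7/3}$ in $L^2$ and $N^{-1}$ in $W^{1,2}$. For every phase without a stationary point, matched to the target or not, it is $N^{-193/51}$ in $L^2$ and $N^{-28/11}$ in $W^{1,2}$. These are upper and lower bounds, up to logarithmic factors, for every nonzero smooth target and with unrestricted coefficients. In the presence of a stationary point, the upper bounds persist and the exponents remain exact for compactly supported targets. For quasi-uniform kinks the four exponents are $2$, $1$, $3$ and $2$. Random placement is therefore better by a power of $N$ in three of the four cases. The gain comes from the few pairs of neurons whose kinks nearly collide.
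\end{abstract}

\section{Introduction}

Time--frequency analysis leads to neural dictionaries in which the activation is multiplied by localizing windows. Abdeljawad and Cordero \cite{AC} obtained such dictionaries from the short-time Fourier transform and proved Sobolev approximation bounds of order $N^{-1/2}$ on weighted modulation spaces. Chirped ridge dictionaries were studied by Abdeljawad, Carioni and Cordero \cite{ACC}. Hu, Liu, Liu and Shen \cite{HLLS} combined windows with the quadratic phase $\Phi$ of the special affine Fourier transform (SAFT). Their real-valued networks are
\[
 v=\sum_{j=1}^N h_j\,(\alpha_j\cos\Phi+\beta_j\sin\Phi),
\]
where the $h_j$ are Gaussian-windowed ReLU neurons. The theorems of \cite{HLLS} allow the neurons to depend on the target, while the experiments use frozen random neurons. These experiments show a decay much faster than $N^{-1/2}$. They also show an advantage over ReLU splines that largely disappears at $\Phi=0$, where the sine branch vanishes.

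Networks with a frozen hidden layer have their own approximation theory. Bounds for random features in terms of the spectrum of an integral operator are given in \cite{Bach,HLLZ}, and spectral convergence in one dimension is studied in \cite{MY}. For ReLU$^k$ neurons, Liu, Mao and Xu \cite{LMX} bound the error by a power of the fill distance of the parameters. Mao and Xu \cite{MX} prove a lower bound on the sphere in terms of the minimal separation, which identifies the saturation order for antipodally quasi-uniform parameters; bounded domains are treated in \cite{LMX2}. In this line of work, a random sample is handled by extracting a quasi-uniform subset \cite{LMX,LiMX}, which recovers the deterministic rate up to logarithms.

We ask what the exact rate of the random scheme of \cite{HLLS} is, and how much the sine branch contributes to it. The error is $N^{-\gamma}$ up to logarithms, with $\gamma$ as follows.
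\begin{center}
\begin{tabular}{l|cc|cc}
 &\multicolumn{2}{c|}{quasi-uniform kinks}&\multicolumn{2}{c}{random kinks}\\
 &$L^2$&$W^{1,2}$&$L^2$&$W^{1,2}$\\ \hline
 $\Phi=0$&$2$&$1$&$7/3$&$1$\\
 $\Phi'\ne0$&$3$&$2$&$193/51$&$28/11$
\end{tabular}
\end{center}
Thus the sine branch gains more than one order of convergence, independently of any phase matching. Moreover, passing to a quasi-uniform subset loses a power of $N$ in three cases, so the usual reduction cannot give these rates. There is no such loss for plain ReLU neurons on an interval. They span linear splines, which approximate a smooth non-affine target no faster than $N^{-2}$ in $L^2$ wherever the knots lie.

The rates arise from three successive cancellations. First, the two branches of one neuron combine into $h(x)\sin(\Phi(x)-\Phi(c))$, whose singularity at the kink $c$ is quadratic. Next, two such functions with nearly equal kinks but different windows leave a cubic singularity. Finally, if the windows also have nearly equal logarithmic derivatives, the singularity is quartic. Each further cancellation is rarer and leaves a small defect. In $L^2$, the best balance uses about $N^{2/3}$ pairs of the first kind and $N^{2/17}$ pairs of the second, and
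\[
 \frac{193}{51}=3+\frac23+\frac2{17}.
\]
Our lower bound shows that no other combination of the sampled neurons improves the exponent.

The results are arranged as follows. First, Theorem~\ref{thm:upper} gives the upper bounds. It uses duality and a Volterra version of the inequalities for functions with scattered zeros \cite{NWW}. Second, Proposition~\ref{prop:coef} bounds the output coefficients by the approximation error, and Theorem~\ref{thm:lower} deduces the lower bounds. This route to saturation is also that of \cite{MX}. Here the minimal separation, which is about $N^{-2}$, is too coarse a parameter, and we replace it by a hierarchy of local weights. Third, we treat quasi-uniform kinks, complex coefficients and STSAFT-modulation spaces. Section~\ref{sec:exp} explains which statements apply to the experiments of \cite{HLLS}.

\section{Preliminaries}

\subsection{The Phase-Adapted Dictionary}

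Let $\Omega=(-1,1)$. For $\eta\ne0$, the neuron $(\eta x+b)_+e^{-(\eta x+b)^2/2}e^{-(x-y)^2/2}$ of \cite[Section 4.1]{HLLS} is a positive multiple of
\begin{equation}\label{eq:neuron}
 h(x)=\bigl(s(x-c)\bigr)_+G(x),\qquad G(x)=e^{p(x-c)-q(x-c)^2},
\end{equation}
where $s=\operatorname{sgn}\eta$, $c=-b/\eta$, $p=y-c$ and $q=(1+\eta^2)/2$. We call $c$ the \emph{kink} and $s$ the \emph{orientation}.

Let $\Phi$ be a real polynomial of degree at most two with $\Phi(0)=0$. These are exactly the SAFT phases $\Phi_A$ of \cite{HLLS}. Given neurons $h_1,\dots,h_N$, a real function $f$ and $n\in\{0,1\}$, put
\[
 V_N=\operatorname{span}_\R\{h_j\cos\Phi,\ h_j\sin\Phi:1\le j\le N\},\qquad
 E_N(f)=\inf_{v\in V_N}\|f-v\|_{W^{n,2}(\Omega)}.
\]
The number of branches is $m=1$ if $\Phi=0$ and $m=2$ otherwise. We set $a=2(m-n)+1$. We call $\Phi$ \emph{regular} on a compact interval if $m=1$ or if $\Phi'$ has no zero there. The two branches of a neuron can be combined into $h\Cs_c$ and, when $\Phi'(c)\ne0$, into $h\Sn_c$, where
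\[
 \Cs_c(x)=\cos\bigl(\Phi(x)-\Phi(c)\bigr),\qquad
 \Sn_c(x)=\frac{\sin\bigl(\Phi(x)-\Phi(c)\bigr)}{\Phi'(c)}.
\]

\subsection{Random Hidden Layers}

The parameters $(s_j,c_j,p_j,q_j)$ are independent with a common law. We use one hypothesis for upper bounds and another for lower bounds.
\begin{itemize}
\item[(H1)] For each $s=\pm1$ there is a nondegenerate rectangle $\mathcal R_s$ such that the law dominates a positive multiple of Lebesgue measure on $\{s\}\times\Omega\times\mathcal R_s$.
\item[(H2)] The law of $(c,p,q)$ has a bounded density with compact support in $\overline\Omega\times\R^2$.
\end{itemize}
Throughout, $N$ is large and $L=\log N$. We write $X\lesssim Y$ for $X\le CY$ and $X\lep Y$ for $X\le CL^CY$, with deterministic constants independent of $N$. ``With high probability'' means with probability tending to one.

Let $\gamma=7/3,\ 1,\ 193/51,\ 28/11$ for $(m,n)=(1,0),(1,1),(2,0),(2,1)$, respectively, and put $B=N^{2\gamma}$. The proofs use the following powers of $N$, of which the table lists the exponents.
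\begin{center}
\begin{tabular}{c|ccc|cccc}
 $(m,n)$&$\delta_1$&$D_1$&$Y_1$&$\delta_2$&$t$&$D_2$&$Y_2$\\ \hline
 $(1,0)$&$-5/3$&$-1/3$&$13/3$&&&&\\
 $(2,0)$&$-4/3$&$-2/3$&$20/3$&$-76/51$&$-20/51$&$-2/17$&$380/51$\\
 $(2,1)$&$-3/2$&$-1/2$&$9/2$&$-37/22$&$-3/11$&$-1/22$&$111/22$
\end{tabular}
\end{center}
Statements involving a scale are made only in the cases where it is defined. In all three rows, $N^2\delta_1D_1=1$ and $Y_1=N^{a+1}/D_1$. In the first row, $Y_1=N/\delta_1^2$ and $B=Y_1/D_1$. For $m=2$,
\begin{equation}\label{eq:scales}
 Y_1=\delta_1^{-a},\qquad N^2\delta_2tD_2=1,\qquad
 Y_2=\delta_2^{-a}=\frac{Y_1}{t^2}=\frac{Y_1}{D_1D_2},\qquad B=\frac{Y_2}{D_2}.
\end{equation}

\begin{lemma}[Existence of collisions]\label{lem:exist}
Assume \textup{(H1)} and fix $s$. Let $\mathcal P,\tilde{\mathcal P}$ be disjoint closed nondegenerate subintervals of the first side of $\mathcal R_s$, and let $\mathcal Q,\tilde{\mathcal Q}$ be such subintervals of its second side. With high probability, the neurons of orientation $s$ have the following properties.
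\begin{itemize}
\item[(i)] Every subinterval of $\Omega$ of length $L^2/N$ contains a kink.
\item[(ii)] Every subinterval of length $L^2D_1$ contains the kinks of two neurons with $0<|c-\tilde c|\le\delta_1$, $p\in\mathcal P$ and $\tilde p\in\tilde{\mathcal P}$.
\item[(iii)] Every subinterval of length $L^2D_2$ contains the kinks of two neurons with $0<|c-\tilde c|\le\delta_2$, $|p-\tilde p|\le t$, $p,\tilde p\in\mathcal P$, $q\in\mathcal Q$ and $\tilde q\in\tilde{\mathcal Q}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a Poisson number of neurons, with mean $N/2$, and thin them. This shows that with high probability the sample contains a Poisson process of constant intensity $\asymp N$ on $\{s\}\times\Omega\times\mathcal R_s$. It suffices to treat $O(N)$ fixed intervals $I$ of half the stated length.

For (iii), place $\asymp L^2D_2/(\delta_2t)$ disjoint boxes with sides $\delta_2$ and $t$ in $I\times\mathcal P$. Each box independently contains a point with $q\in\mathcal Q$ and a point with $q\in\tilde{\mathcal Q}$ with probability $\gtrsim(N\delta_2t)^2$. By \eqref{eq:scales}, all boxes fail with probability at most $e^{-L^2/C}$. For (ii), use $\asymp L^2D_1/\delta_1$ intervals, each with success probability $\gtrsim(N\delta_1)^2$. For (i), the number of points over $I$ is Poisson with mean $\asymp L^2$. A union bound finishes the proof.
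\end{proof}

\subsection{Sampling and Polynomial Inequalities}

We use Markov's inequality for derivatives of polynomials and the Remez inequality \cite[Section 5.1]{BE}. The latter gives, for a polynomial $\pi$ of degree at most $k$ and a measurable subset $Z$ of an interval $I$,
\[
 \sup_I|\pi|\le(4|I|/|Z|)^k\sup_Z|\pi|.
\]

\begin{lemma}\label{lem:sampling}
Divide $J=[x_*,1]\subset\overline\Omega$ into cells $I_i$ of equal length $D$, and let $x_i\in I_i$ and $U\in W^{1,2}(J)$. Then
\begin{equation}\label{eq:trace}
 \sum_i|U(x_i)|^2\le2\ell^{-1}\|U\|_2^2+2\ell\|U'\|_2^2\qquad(0<\ell\le D).
\end{equation}
Let $\varrho\ge2$, let $\kappa:J\to[1,\varrho]$ be monotone with $\int_J\kappa\le C_0\log\varrho$, and let $2C_0D\varrho\le1$. If $|U(x_i)|\le C_0\kappa(x_i)\int_{x_i}^1|U|+\epsilon_i$ with $\epsilon_i\ge0$ for all $i$, then
\begin{equation}\label{eq:sampling}
 \|U\|_2^2\le\varrho^{C}\Bigl(D^2\|U'\|_2^2+D\sum_i\epsilon_i^2\Bigr),\qquad C=C(C_0).
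\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:trace}, compare $U(x_i)$ with its mean over a subinterval of $I_i$ of length $\ell$ containing $x_i$.

Number the cells from left to right, and put $u_i=\max_{I_i}|U|$, $g_i=\epsilon_i+\int_{I_i}|U'|$ and $S_i=\sum_{k\ge i}u_k$. Then $u_i\le g_i+C_0\kappa(x_i)DS_i$, and hence $S_i\le e^{2C_0\kappa(x_i)D}(S_{i+1}+g_i)$. Since $D\sum\kappa(x_i)\le\int_J\kappa+D\varrho$, we get $S_1\le\varrho^C\sum g_k$. Therefore $u_i\le g_i+\varrho^CD\sum g_k$. Squaring and summing gives $D\sum u_i^2\le\varrho^CD\sum g_i^2$, which implies \eqref{eq:sampling}.
\end{proof}

\section{Convergence Rates for Random Phase-Adapted Networks}

\subsection{Upper Bounds}

\begin{theorem}[Approximation by random neurons]\label{thm:upper}
Assume \textup{(H1)}. For every $\Phi$ there is an integer $M$ such that, with high probability,
\[
 E_N(f)\lep N^{-\gamma}\|f\|_{C^M(\overline\Omega)}\qquad\text{for all real }f\in C^M(\overline\Omega).
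\]
If $\Phi$ is regular on $\overline\Omega$, one can take $M=5$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be a functional of norm one on $W^{n,2}(\Omega)$ that annihilates $V_N$. It suffices to bound $|\Lambda f|$. We work on the intersection of finitely many events from Lemma~\ref{lem:exist}.

Let $J=[x_*,1]$ be an interval of length bounded below on which $\Phi$ is regular. Put $\kappa=1$ if $m=1$ and $\kappa=1+1/|\Phi'|$ if $m=2$, and assume that $\varrho:=1+\max_J\kappa\le N^{1/100}$. As $\Phi'$ is affine, $\kappa$ is monotone and $\int_J\kappa\lesssim\log\varrho$. In Steps 1--3, the symbol $\lep$ may also hide a fixed power of $\varrho$, and we use only neurons with $s=1$ and kinks in $J$.

By the Riesz theorem there is $W_n$ with $\|W_n\|_{L^2(J)}\lesssim1$ such that $\Lambda\psi=\int_JW_n\psi^{(n)}$ whenever $\psi\in W^{n,2}(\Omega)$ vanishes for $x\le x_*$. Put $W_{r+1}(x)=\int_x^1W_r$ and $X_r=\|W_r\|_{L^2(J)}$. If $c\in J$ and $T$ is smooth, with $T(c)=0$ when $n=1$, integration by parts gives
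\begin{equation}\label{eq:parts}
 \Lambda(\one_{[c,1]}T)=\sum_{k=n}^{r-1}T^{(k)}(c)W_{k+1}(c)+\int_c^1W_rT^{(r)}\qquad(r\ge n).
\end{equation}
We apply Lemma~\ref{lem:sampling} with cells whose length is between one and two times the relevant length in Lemma~\ref{lem:exist}.

\smallskip\noindent\emph{Step 1: single neurons.}
Applying \eqref{eq:parts} to $h\Cs_c\in V_N$ gives $|W_2(c)|\lesssim\int_c^1|W_2|$. Hence $X_2\lep N^{-1}X_1$ by \eqref{eq:sampling}. If $n=0$, interpolation gives $X_1^2\lesssim(X_0+X_2)X_2\lesssim X_2$, so $X_1\lep N^{-1}$. If $m=2$, the function $h\Sn_c$ gives $|W_3(c)|\lesssim\kappa(c)\int_c^1|W_3|$, so $X_3\lep N^{-1}X_2$. Thus
\begin{equation}\label{eq:single}
 X_r\lep N^{n-r}\quad(n\le r\le m+1),\qquad X_{m+1}^2\lep N^{-(a+1)}.
\end{equation}
For $(m,n)=(1,1)$ this says that $X_2^2\lep1/B$.

\smallskip\noindent\emph{Step 2: pairs when $(m,n)=(1,0)$.}
In each cell $I_i$ take a pair from Lemma~\ref{lem:exist}(ii), relabelled so that $d=c-\tilde c>0$. Write
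\[
 u=x-c,\qquad F(x)=u\bigl(e^{\tilde pu-\tilde qu^2}-e^{pu-qu^2}\bigr).
\]
The function $\tilde h-h\in V_N$ vanishes for $x\le\tilde c$ and is $O(d)$ on $[\tilde c,c]$. On $[c,1]$ it equals a smooth function $T=F+O(d)$, with the error measured in any fixed $C^k$ norm. Thus $T(c),T'(c)=O(d)$ and $|T''(c)|\gtrsim1$. By \eqref{eq:parts},
\[
 |W_3(c)|\le C\int_c^1|W_3|+\epsilon_i,\qquad
 \epsilon_i\lesssim\delta_1\bigl(|W_1(c)|+|W_2(c)|\bigr)+\delta_1^{3/2}\|W_0\|_{L^2(I_i)}.
\]
By \eqref{eq:trace} with $\ell=1/N$ and \eqref{eq:single}, we have $\sum\epsilon_i^2\lep\delta_1^2/N=1/Y_1$. Therefore
\[
 X_3^2\lep D_1^2N^{-4}+D_1/Y_1=2/B.
\]

\smallskip\noindent\emph{Step 3: pairs when $m=2$.}
For a pair with $0<d=c-\tilde c\le\delta_1$, consider
\[
 \psi=\tilde h\,\Sn_c-h\,(\mu\Sn_c+\lambda\Cs_c)\in V_N,\qquad \psi=\psi_0+\one_{[c,1]}T,
\]
where $T$ is entire and $\psi_0=\one_{[\tilde c,c]}\tilde h\Sn_c$. We have $T(c)=0$. The conditions $T'(c)=T''(c)=0$ determine $\lambda=d\tilde G(c)$ and $\mu=1+O(d\varrho)$. Then $T=F\Sn_c+O(d\varrho^2)$ in every fixed $C^k$ norm. Consequently $\|T\|_{C^5}\lesssim\kappa(c)$ and
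\begin{equation}\label{eq:jet}
 T'''(c)=6(\tilde p-p)+O(d\varrho^2),\qquad
 T^{(4)}(c)=24(q-\tilde q)+O(\varrho|\tilde p-p|+d\varrho^2).
\end{equation}
The function $\psi_0$ vanishes at $\tilde c$ and $c$, and satisfies $\psi_0=O(d^2)$ and $\psi_0'=O(d)$. Hence $|\Lambda\psi_0|\lesssim d^{a/2}\|W_n\|_{L^2(\tilde c,c)}$.

The pairs from Lemma~\ref{lem:exist}(ii) give $|W_4(c)|\le C\kappa(c)\int_c^1|W_4|+\epsilon_i$ with $\sum\epsilon_i^2\lesssim\delta_1^a=1/Y_1$. So
\[
 X_4^2\lep D_1^2N^{-(a+1)}+D_1/Y_1=2D_1/Y_1.
\]
The pairs from Lemma~\ref{lem:exist}(iii) have $|T'''(c)|\lesssim t$ and $|T^{(4)}(c)|\gtrsim1$. They give
\begin{equation}\label{eq:quartic}
 |W_5(c)|\le C\kappa(c)\int_c^1|W_5|+\epsilon_i,\qquad
 \epsilon_i=C\bigl(t|W_4(c)|+\delta_2^{a/2}\|W_n\|_{L^2(I_i)}\bigr).
\end{equation}
By \eqref{eq:trace} with $\ell=D_1$, the sum of $|W_4(c)|^2$ over the cells is $\lep1/Y_1$. Thus $\sum\epsilon_i^2\lep1/Y_2$, and \eqref{eq:scales} yields
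\[
 X_5^2\lep D_2^2D_1/Y_1+D_2/Y_2=2/B.
\]

In all four cases, \eqref{eq:parts} now gives
\begin{equation}\label{eq:oneside}
 |\Lambda f|\lesssim(\varrho L)^CN^{-\gamma}\|f\|_{C^5}\qquad\text{if }\operatorname{supp}f\subset(x_*,1].
\end{equation}
The neurons with $s=-1$ give the reflected statement. If $\Phi$ is regular on $\overline\Omega$, take $x_*=-1$ and split $f$ into two functions, each vanishing near one endpoint. This proves the theorem in that case.

\smallskip\noindent\emph{Step 4: a stationary point.}
Let $m=2$ and $\Phi'(x_0)=0$ with $x_0\in\overline\Omega$. By reflection we may assume $x_0<1$. Suppose first that $f^{(k)}(x_0)=0$ for $k<M$. Decompose $f$ by a smooth dyadic partition of unity on each side of $x_0$, down to the scale $N^{-1/200}$. The piece at scale $\delta$ has $C^5$ norm $O(\delta^{M-5}\|f\|_{C^M})$, and \eqref{eq:oneside} or its reflection applies with $\varrho\lesssim1/\delta$. The innermost piece has $C^1$ norm $O(N^{-(M-1)/200}\|f\|_{C^M})$. For a sufficiently large fixed $M$, summation gives $|\Lambda f|\lep N^{-\gamma}\|f\|_{C^M}$. Consequently, for all $f\in C^M(\overline\Omega)$,
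\begin{equation}\label{eq:moments}
 \Bigl|\Lambda f-\sum_{k<M}\omega_kf^{(k)}(x_0)\Bigr|\lep N^{-\gamma}\|f\|_{C^M},\qquad
 \omega_k=\frac{\Lambda((x-x_0)^k)}{k!}.
\end{equation}

It remains to bound the $\omega_k$. Fix $x_0<x_*<c_*<1$ with $\Sn_{c_*}(x_0)\ne0$, so that $\varrho\lesssim1$ on $J=[x_*,1]$. Take in each cell of $J$ a pair from Lemma~\ref{lem:exist}(iii) with $s=-1$, now labelled so that $c<\tilde c$. The construction of Step 3 gives $\psi_0+\one_{[-1,c]}T\in V_N$, with the same estimates for $\psi_0$ and $T$. Hence
\[
 |\Lambda T|=|\Lambda(\one_{[c,1]}T)-\Lambda\psi_0|\lesssim|W_5(c)|+X_5+\epsilon_i,
\]
with $\epsilon_i$ as in \eqref{eq:quartic}. By \eqref{eq:trace} with $\ell=D_2$, the mean square of the right-hand side over the cells is $\lep1/B$.

The intervals in Lemma~\ref{lem:exist} can be as short as we please. Therefore, for any $p_*$ and $q_*\ne\tilde q_*$ in the sides of $\mathcal R_{-1}$, we find $T$ with $|\Lambda T|\lep N^{-\gamma}$ such that $T$ or $-T$ lies in any prescribed $C^M$ neighbourhood of
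\[
 e^{p_*(x-c_*)}(x-c_*)\bigl(e^{-\tilde q_*(x-c_*)^2}-e^{-q_*(x-c_*)^2}\bigr)\Sn_{c_*}(x).
\]
Use $M$ distinct values of $p_*$. The factor following the first exponential does not vanish at $x_0$. By the Vandermonde determinant, the $(M-1)$-jets at $x_0$ of these $M$ functions are linearly independent, and they remain uniformly so under small perturbations. Applying \eqref{eq:moments} to the corresponding functions $T$ gives $|\omega_k|\lep N^{-\gamma}$, as required.
\end{proof}

\subsection{Bounds for the Output Coefficients}

Fix a real $f\in C^\infty(\overline\Omega)$. For $v=\sum_jh_j(\alpha_j\cos\Phi+\beta_j\sin\Phi)$, with $\beta_j=0$ if $m=1$, put
\[
 e=v-f,\qquad z_j=(\alpha_j,\beta_j),\qquad A(I)=\sum_{c_j\in I}|z_j|,\qquad A=1+A(\Omega).
\]
Constants may depend on $f$, but not on $v$.

\begin{proposition}[The error controls the coefficients]\label{prop:coef}
Assume \textup{(H2)}, and let $\Phi$ be regular on a compact interval $K\subset\overline\Omega$. With high probability, every $v\in V_N$ satisfies
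\begin{equation}\label{eq:coef}
 A(K)\lep N^\gamma\bigl(\|e\|_{W^{n,2}(\Omega)}+N^{-50}A\bigr).
\end{equation}
\end{proposition}

In this subsection, only kinks in $K$ are counted as kinks, and derivatives of $e$ are taken classically between them. Define a measure on $K$ by
\[
 d\rho=\bigl(|e^{(n)}|^2+N^{-100}A^2\bigr)\,dx.
\]
Write $\rho(S;R)$ for the measure of the $R$-neighbourhood of a set or point $S$. We have to prove $A(K)^2\lep B\rho(K)$.

Put $T_j=(x-c_j)G_j(\alpha_j\cos\Phi+\beta_j\sin\Phi)$. The $j$th term of $v$ is $\one_{x>c_j}T_j$ or $\one_{x>c_j}T_j-T_j$, so its singularity does not depend on the orientation. Let $\tau_{j,r}=T_j^{(r)}(c_j)/r!$. Regularity of $\Phi$ gives $|z_j|\asymp\sum_{r=1}^m|\tau_{j,r}|$. If $m=1$, then $\tau_{j,2}=P_j\tau_{j,1}$, where we set $(P_j,Q_j)=(p_j,q_j)$. If $m=2$, expand $\Sn_c(c+u)=u+\sigma_1(c)u^2+\sigma_2(c)u^3+\cdots$. Then
\begin{equation}\label{eq:PQ}
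 \tau_{j,3}=P_j\tau_{j,2}+O(|\tau_{j,1}|),\qquad \tau_{j,4}=Q_j\tau_{j,2}+O(|\tau_{j,1}|),
\end{equation}
where $P=p+\sigma_1(c)$ and $Q=p^2/2-q+p\sigma_1(c)+\sigma_2(c)$. The map $(c,p,q)\mapsto(c,P,Q)$ preserves volume. So on $\{c\in K\}$, the triple $(c,P,Q)$ is bounded and has a bounded density.

For an open interval $I\subset K$ put
\[
 R_r(I)=\|e^{(r)}\|_{L^\infty(I)}+A(I)+N^{-50}|I|A.
\]

\begin{lemma}[Local estimates]\label{lem:local}
Let $I\subset K$ be an open interval with $|I|\le N^{-1/30}$, and let $n\le r\le4$.
\begin{itemize}
\item[(a)] If $Z\subset I$, $|Z|\ge|I|/2$ and $n\le r_0\le r$, then
\[
 |I|^{r-r_0}R_r(I)\lesssim\|e^{(r_0)}\|_{L^\infty(Z)}+A(I)+N^{-50}|I|A.
\]
\item[(b)] If $I$ contains no kink, then $R_r(I)^2\lesssim|I|^{-2(r-n)-1}\rho(I)$.
\item[(c)] Suppose that every interval of length $1/N$ contains at most $L$ kinks. If $|I|\ge1/N$ and $r\le m+1$, then
\[
 R_r(I)^2+|I|^2R_{r+1}(I)^2\lep N^{a+1}|I|^{-1}\rho(I)+A(I)^2.
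\]
\item[(d)] Let $c_j<c_k$ be consecutive kinks. Let $I^-=(c_j-D^-,c_j)$ and $I^+=(c_k,c_k+D^+)$ lie in $K$, with $c_k-c_j\le D^\pm\le N^{-1/25}$. Then
\[
 \max_{[c_j,c_k]}|(T_j+T_k)^{(r)}|\lesssim R_r(I^-)+R_r(I^+).
\]
\end{itemize}
\end{lemma}

\begin{proof}
On $I$ write $e=\tilde e+\sum_{c_j\in I}\one_{x>c_j}T_j$. Each derivative of the sum is $O(A(I))$, while $\tilde e$ is smooth and each of its derivatives is $O(A)$. A Taylor polynomial of sufficiently large fixed degree approximates $\tilde e$ in $C^4(I)$ to within $O(N^{-50}|I|A)$. The Remez and Markov inequalities for its derivative of order $r_0$ give (a). Taking $r_0=n$ and choosing $Z$ by Chebyshev's inequality gives (b).

For (c), divide $I$ into $k=\lceil8LN|I|\rceil$ equal cells. At most a quarter of them contain a kink in their interior, and at most a quarter have measure $\rho$ greater than $4\rho(I)/k$. On the others, (b) gives $|e^{(r)}|^2\lep N^{2(r-n)}|I|^{-1}\rho(I)$. Now apply (a).

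For (d), the function $e_-=e-\one_{x>c_j}T_j$ has no kink at $c_j$ and equals $e$ on $I^-$. The proof of (a), applied to $e_-$ on $(c_j-D^-,c_k)$ with $Z=I^-$, gives $|e_-^{(r)}|\lesssim R_r(I^-)$ there. Treat $e_+=e+\one_{x<c_k}T_k$ in the same way. On $(c_j,c_k)$ we have $e_+-e_-=T_j+T_k$.
\end{proof}

Let $d_j\le\ell_j$ be the distances from $c_j$ to the nearest and second nearest other kinks, each capped at $1/N$. Define
\[
\begin{aligned}
 w_j&=d_j^{-2}\ell_j^{-1},&\nu(Y)&=N^{5/2}Y^{-1/2}&&\text{if }(m,n)=(1,0),\\
 w_j&=d_j^{-a},&\nu(Y)&=N^2Y^{-1/a}&&\text{otherwise.}
\end{aligned}
\]
We always have $w_j\le d_j^{-a}$ and $\nu(N^a)=N$, and $D_1\nu(Y_1)=1$ where these scales are defined. When $m=2$, call $j$ \emph{exceptional} if its nearest neighbour $k$ satisfies $|c_j-c_k|\le\delta_2$ and $|P_j-P_k|\le t$.

\begin{lemma}[Geometry of the sample]\label{lem:geom}
Assume \textup{(H2)}. For every interval $I$ and every $Y>0$,
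\begin{equation}\label{eq:count}
 \E\#\{j:c_j\in I,\ w_j>Y\}\lesssim|I|\nu(Y).
\end{equation}
With high probability, the following statements hold.
\begin{itemize}
\item[(G1)] Every interval of length $1/N$ contains at most $L$ kinks. The kinks are at least $1/(N^2L)$ apart and at least $1/(NL)$ from $\partial K$.
\item[(G2)] If $|c_j-c_k|\le N^{-5/4}$, then $|P_j-P_k|$ and $|Q_j-Q_k|$ are at least $L|c_j-c_k|$.
\item[(G3)] $\#\{j:c_j\in I,\ w_j>Y\}\lep1+|I|\nu(Y)$ for all $I$ and $Y$.
\item[(G4)] Every interval of length $D_2$ contains $\lep1$ exceptional kinks.
\end{itemize}
\end{lemma}

\begin{proof}
A given interval of length $2/N$ contains more than $L$ kinks with probability at most $C^L/\lceil L\rceil!$, which is smaller than any power of $1/N$. The expected number of violations of the rest of (G1) is $O(1/L)$, and that of (G2) is $O(LN^{-1/2})$.

For $Y\le N^a$, \eqref{eq:count} is trivial and (G3) follows from (G1). Let $Y>N^a$. If $w_j>Y$, then $j$ belongs to a \emph{witness}, by which we mean a pair with $|c_j-c_k|<Y^{-1/a}$. In the case $(1,0)$ we mean instead a pair with $|c_j-c_k|^2<N/Y$, or a triple with
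\[
 |c_j-c_k|\le|c_j-c_i|\le1/N,\qquad |c_j-c_k|^2|c_j-c_i|<1/Y.
\]
The expected number of witnesses with $c_j\in I$ is $O(|I|\nu(Y))$; for triples it is at most $CN^3|I|\int_0^{1/N}(Y\ell)^{-1/2}d\ell$. This proves \eqref{eq:count}.

If $|I|=1/\nu(Y)$, independence shows that $\lceil L\rceil$ disjoint witnesses with $c_j\in I$ exist with probability at most $C^L/\lceil L\rceil!$. Every such witness meets a maximal disjoint family, so by (G1) the witnesses involve $O(L^2)$ kinks. A union bound over a grid of intervals and over dyadic $Y\le N^{11}$ proves (G3), since larger weights are excluded by (G1). The same argument proves (G4), because $N^2\delta_2tD_2=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coef}]
We bound $|z_j|^2$ by a weight times the measure $\rho$ of a neighbourhood of $c_j$. Enlarging the neighbourhood lowers the weight. Steps 1--3 are deterministic on the event of Lemma~\ref{lem:geom}, and Steps 4--6 sum the weights.

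\smallskip\noindent\emph{Step 1: the scale $1/N$.}
Apply Lemma~\ref{lem:local}(b) to intervals of length $d_j/L$ on both sides of $c_j$. This gives
\begin{equation}\label{eq:jump}
 |\tau_{j,r}|^2\lep d_j^{-2(r-n)-1}\rho(c_j;1/N)\qquad(1\le r\le m).
\end{equation}
We claim that $|z_j|^2\lep w_j\rho(c_j;1/N)$. This follows from \eqref{eq:jump} unless $(m,n)=(1,0)$ and $d_j<\ell_j/(2L)$. In that case $j$ and its nearest neighbour $k$ are flanked by kink-free intervals of length $\ell_j/(2L)$. Since $|(T_j+T_k)(c_k)|\asymp d_j|z_j|$, parts (d) and (b) with $r=0$ give the claim. By Cauchy--Schwarz and (G1),
\begin{equation}\label{eq:S1}
 A(I)^2\lep\rho(I;1/N)\sum_{c_j\in I}w_j.
\end{equation}
If $(m,n)=(1,1)$, then (G1) and (G3) give $\sum w_j\lep N^2=B$, and the proof is complete. From now on we exclude this case, so $a\in\{3,5\}$.

\smallskip\noindent\emph{Step 2: the scale $D_1$.}
Let $j,k$ and $I^\pm$ be as in Lemma~\ref{lem:local}(d), with $d=|c_j-c_k|\le N^{-5/4}$. Put $\mathbf R_r=R_r(I^-)+R_r(I^+)$. Then $|\tau_{j,r}+\tau_{k,r}|\lesssim\mathbf R_r+d|z_k|$. Solve these relations for $r=m,m+1$, and absorb the terms containing $d$ by (G2). We obtain
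\begin{equation}\label{eq:pairP}
 |P_j-P_k|(|z_j|+|z_k|)\lesssim\mathbf R_m+\mathbf R_{m+1}+(m-1)(|\tau_{j,1}|+|\tau_{k,1}|).
\end{equation}
For $m=2$, the relations for $r=2,4$ and \eqref{eq:PQ} likewise give
\begin{equation}\label{eq:pairQ}
 |Q_j-Q_k|(|z_j|+|z_k|)\lesssim\mathbf R_2+\mathbf R_4+|\tau_{j,1}|+|\tau_{k,1}|.
\end{equation}
When $m=2$, \eqref{eq:jump} and (G1) show that $|\tau_{j,1}|^2+|\tau_{k,1}|^2\lep Y_1\rho(c_j;2/N)$, since $N^{6-4n}\le Y_1$.

For two indices $j,k$, let $\Y$ be the sample with these two neurons removed. Quantities marked $(\Y)$ are computed in that sample, and sums over $i$ below run over it. Let $\ell(x)$ be the distance from $x$ to the kinks of $\Y$, capped at $1/N$. Define
\begin{align*}
 \Pi(x,R)&=\ell(x)^{-a}+\sum_{|c_i-x|\le R}d_i(\Y)^{-a},\\
 \Gamma_1(x)&=\Pi(x,1/N)+\inf_{1/N\le D\le D_1}\Bigl(\frac{N^{a+1}}D+\sum_{|c_i-x|\le D}w_i(\Y)\Bigr),
\end{align*}
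and put $\Gamma_1^{jk}=\max\{\Gamma_1(c_j),\Gamma_1(c_k)\}$.

Let $K'$ consist of the points of $K$ farther than $2D_1$ from $\partial K$. Suppose that $c_j\in K'$ and $w_j>Y_1$, and let $k$ be the nearest neighbour of $j$. Then $|c_j-c_k|\le N^{-4/3}$. Let $x$ be either of the two kinks, and consider the kinks $c_i$ on its outer side. If $|c_i-x|>1/N$, then $w_i=w_i(\Y)$. For the others we use $w_i\le d_i^{-a}$. Here $d_i=d_i(\Y)$ except for the kink adjacent to $x$, which satisfies $d_i\ge\min\{d_i(\Y),\ell(x)\}$. Their weights therefore sum to at most $\Pi(x,1/N)$.

Choose $D^\pm$ nearly attaining the infima. Lemma~\ref{lem:local}(c) and \eqref{eq:S1} give $\mathbf R_m^2+\mathbf R_{m+1}^2\lep\Gamma_1^{jk}\rho(c_j;2D_1)$. As $\Gamma_1\ge Y_1$, \eqref{eq:pairP} shows that $|z_j|^2\lep w_j'\rho(c_j;2D_1)$, where
\[
 w_j'=\min\bigl\{w_j,\ \Gamma_1^{jk}/|P_j-P_k|^2\bigr\}.
\]
For all other $j$ put $w_j'=w_j$. By (G3), the enlarged neighbourhoods overlap $\lep1$ times. Hence
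\begin{equation}\label{eq:S2}
 A(I)^2\lep\rho(I;2D_1)\sum_{c_j\in I}w_j'.
\end{equation}
Note that $w'_j$ depends only on the neurons with kinks within $3D_1$ of $c_j$.

\smallskip\noindent\emph{Step 3: the scale $D_2$, for $m=2$.}
Let $K''$ consist of the points of $K$ farther than $3D_2$ from $\partial K$. Let $j$ be exceptional with $c_j\in K''$, let $k$ be its nearest neighbour, and take $D^\pm=D_2$. Define
\[
 \Gamma_2(x)=Y_2+\Pi(x,3D_1)+\sum_{|c_i-x|\le D_2}w_i'(\Y),\qquad
 \Gamma_2^{jk}=\max\{\Gamma_2(c_j),\Gamma_2(c_k)\}.
\]
As in Step 2, \eqref{eq:S2} gives $A(I^\pm)^2\lep\Gamma_2^{jk}\rho(c_j;2D_2)$.

Divide $I^\pm$ into equal cells $\Delta$ of length $\asymp D_1L^{-C}$. By (G3), for large $C$ at most a quarter of them contain a kink with $w_i>Y_1$. All but a quarter satisfy $\rho(\Delta;1/N)\lesssim(D_1/D_2)\rho(c_j;2D_2)$. On a cell that passes both tests, dyadic summation of (G3) gives $\sum_{c_i\in\Delta}w_i\lep Y_1$. Lemma~\ref{lem:local}(c) and \eqref{eq:S1} then give
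\[
 \|e^{(r)}\|_{L^\infty(\Delta)}^2\lep D_1^{-2}Y_1\rho(\Delta;1/N)\lesssim Y_2\rho(c_j;2D_2)\qquad(r=2,4).
\]
These cells cover at least half of $I^\pm$. By Lemma~\ref{lem:local}(a), $\mathbf R_2^2+\mathbf R_4^2\lep\Gamma_2^{jk}\rho(c_j;2D_2)$. Thus \eqref{eq:pairQ} gives $|z_j|^2\lep w_j''\rho(c_j;2D_2)$, where
\[
 w_j''=\min\bigl\{w_j',\ \Gamma_2^{jk}/|Q_j-Q_k|^2\bigr\}.
\]
Put $w_j''=w_j'$ for all other $j$, and for all $j$ if $m=1$. By (G1), (G3), (G4) and Cauchy--Schwarz, $A(K)^2\lep\rho(K)\sum_jw_j''$. It remains to show that $\sum_jw_j''\lep B$ with high probability.

\smallskip\noindent\emph{Step 4: tail estimates.}
For any nonnegative random weights $\omega_j$,
\begin{equation}\label{eq:trunc}
 \PP\Bigl(\sum\omega_j>Y\Bigr)\le\E\sum\min\{1,\omega_j/Y\}=\frac1Y\int_0^Y\E\#\{j:\omega_j>y\}\,dy.
\end{equation}
Put $Y_*=BN^{1/100}$. To prove that at most $N$ weights have sum $\lep B$ with high probability, it suffices to show
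\begin{equation}\label{eq:goal}
 \E\#\{j:\omega_j>Y\}\lep B/Y\qquad(0<Y\le Y_*).
\end{equation}
Indeed, with high probability no weight then exceeds $Y_*$, and $\E\sum\min\{\omega_j,Y_*\}\lep B$.

By \eqref{eq:count} and \eqref{eq:trunc}, $\PP(\sum_{c_j\in I}w_j>Y)\lesssim|I|\nu(Y)$. In particular, the kinks in $K\setminus K'$ contribute at most $B$ with high probability. In the same way,
\begin{equation}\label{eq:Pi}
 \PP(\Pi(x,R)>Y)\lesssim N^2RY^{-1/a}\qquad(R\ge1/N).
\end{equation}
For $Y\ge3Y_1$, choose $D=\max\{3D_1Y_1/Y,1/N\}$ in the definition of $\Gamma_1$. Since $D_1\nu(Y)\le1$ and $\nu(Y)\le N^2Y^{-1/a}$ in this range, we get
\begin{equation}\label{eq:G1tail}
 \PP(\Gamma_1(x)>Y)\lesssim\min\{1,Y_1/Y\}+NY^{-1/a}.
\end{equation}
This is trivially true for smaller $Y$. As $NY_1^{-1/a}\le N^{-1/3}$, the right-hand side is $O(Y_1/Y)$ for $Y_1\le Y\le N^{2/5}Y_1$. Integrating gives
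\begin{equation}\label{eq:G1mean}
 \E\min\{1,\Gamma_1(x)/(uY_1)\}\lep1/u\qquad(1\le u\le N^{2/5}).
\end{equation}
In the remaining steps we sum over ordered pairs $(j,k)$, using that these two neurons are independent of $\Y$.

\smallskip\noindent\emph{Step 5: summation when $(m,n)=(1,0)$.}
For $Y\le Y_1$, \eqref{eq:goal} follows from \eqref{eq:count}. Let $Y_1\le Y=uY_1\le Y_*$, so that $u\le N^{2/5}$. Suppose that $c_j\in K'$ and $w_j'>Y$, and let $x\in\{c_j,c_k\}$ attain $\Gamma_1^{jk}$. Since $\ell(x)\le2\ell_j$,
\[
 |c_j-c_k|\lesssim(Y\ell(x))^{-1/2},\qquad |P_j-P_k|^2\lesssim\min\{1,\Gamma_1(x)/Y\}.
\]
On (G1) we have $\ell(x)\ge N^{-3}$. Moreover, $\E[\ell(x)^{-1}\one_{\ell(x)\ge N^{-3}}]\lesssim NL$ for fixed $x$. Integrate first over the neuron whose kink is not $x$, and then use Cauchy--Schwarz and \eqref{eq:G1mean}. The expected number of such $j$ on (G1) is
\[
 \lep N^2Y^{-1/2}N^{1/2}u^{-1/2}=\frac1{D_1u}=\frac BY.
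\]
This is \eqref{eq:goal} for the weights multiplied by the indicator of (G1), and completes this case.

\smallskip\noindent\emph{Step 6: summation when $m=2$.}
Write $Y=uY_2\le Y_*$, so that $u\le N^{1/7}$, and put $\theta=\frac1a+\frac12\in\{\frac7{10},\frac56\}$. For $I\subset K'$ and $Y\ge Y_1$, consider the $j$ with $c_j\in I$, $w_j'>Y$ and $|P_j-P_k|\ge t_0$. They satisfy $|c_j-c_k|<Y^{-1/a}$ and $\Gamma_1^{jk}>Y|P_j-P_k|^2$. By \eqref{eq:G1tail}, their expected number is
\begin{equation}\label{eq:integral}
 \lesssim|I|N^2Y^{-1/a}\int_{t_0}^C\Bigl(\min\Bigl\{1,\frac{t^2}{u\sigma^2}\Bigr\}+N(Y\sigma^2)^{-1/a}\Bigr)d\sigma.
\end{equation}
Here $N^2Y^{-1/a}=u^{-1/a}/(tD_2)$. The second summand contributes $O(|I|N^3Y^{-2/a})$. Now $B^{2/a}$ equals $N^{3+7/255}$ or $N^{3+13/33}$, and so exceeds $N^{3+1/100}$. Checking at $Y=Y_*$ and using $2/a<\theta<1$, we find
\[
 N^3Y^{-2/a}\le D_2^{-1}\min\{u^{-1},u^{-\theta}\}\qquad(Y\le Y_*).
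\]
With $t_0=0$, \eqref{eq:integral} therefore gives
\begin{equation}\label{eq:count2}
 \E\#\{j:c_j\in I,\ w_j'>uY_2\}\lesssim|I|D_2^{-1}u^{-\theta}.
\end{equation}
For $Y\le Y_1$ this follows directly from \eqref{eq:count}.

Estimate \eqref{eq:count2} proves \eqref{eq:goal} for $u\le1$. With \eqref{eq:trunc}, it also shows that $K'\setminus K''$ contributes at most $B$ with high probability. Let $u\ge1$. If $j$ is not exceptional and $w_j'>uY_2$, then $|c_j-c_k|<\delta_2$, so $|P_j-P_k|>t$. Taking $t_0=t$ in \eqref{eq:integral} bounds the expected number of these $j$ by $C/(D_2u)=CB/Y$.

It remains to count the exceptional $j$ with $c_j\in K''$. We have $N^2D_1Y_2^{-1/a}=\delta_2/\delta_1\le N^{-1/7}\le u^{-1/2}$. Hence \eqref{eq:trunc}, \eqref{eq:Pi} and \eqref{eq:count2} give $\PP(\Gamma_2(x)>uY_2)\lesssim u^{-\theta}$ for $x$ farther than $2D_2$ from $\partial K$. Consequently
\begin{equation}\label{eq:G2mean}
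 \E\min\{1,\Gamma_2(x)/(uY_2)\}\lesssim u^{-\theta}.
\end{equation}
If $j$ is exceptional and $w_j''>uY_2$, then $|c_j-c_k|\le\delta_2u^{-1/a}$ and
\[
 |P_j-P_k|^2\le t^2\min\Bigl\{1,\frac{\Gamma_1^{jk}}{uY_1}\Bigr\},\qquad
 |Q_j-Q_k|^2\lesssim\min\Bigl\{1,\frac{\Gamma_2^{jk}}{uY_2}\Bigr\}.
\]
The right-hand sides depend only on $c_j$, $c_k$ and $\Y$. Integrate over $(P_k,Q_k)$, apply Cauchy--Schwarz in $\Y$ with \eqref{eq:G1mean} and \eqref{eq:G2mean}, and then integrate over the two kinks. The expected number of such $j$ is
\[
 \lep N^2\delta_2t\,u^{-1/a}u^{-1/2}u^{-\theta/2}=D_2^{-1}u^{-3\theta/2}\le B/Y,
\]
because $3\theta/2\ge21/20$. This proves \eqref{eq:goal} and the proposition.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}[Saturation for random neurons]\label{thm:lower}
Assume \textup{(H2)}.
\begin{itemize}
\item[(i)] If $\Phi$ is regular on $\overline\Omega$, then for every nonzero real $f\in C^\infty(\overline\Omega)$ we have $N^{-\gamma}\lep E_N(f)$ with high probability.
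\item[(ii)] For every $\Phi$, every nonzero real $f\in C_c^\infty(\Omega)$ and every $\epsilon>0$, we have $E_N(f)\ge N^{-\gamma-\epsilon}$ with high probability.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply \eqref{eq:coef} with $K=\overline\Omega$ and absorb the term containing $A(\Omega)$. This gives
\begin{equation}\label{eq:global}
 A(\Omega)\lep N^\gamma\|e\|_{W^{n,2}}+N^{-40}.
\end{equation}
Since $\|f\|_2\lesssim\|e\|_2+A(\Omega)$, the assertion follows.

(ii) By (i), we may assume that $m=2$ and $\Phi'(x_0)=0$ with $x_0\in\overline\Omega$. Let $\epsilon<1$, and suppose that $\|e\|_{W^{n,2}}\le N^{-\gamma-\epsilon}$. With high probability, all kinks are at least $N^{-2}$ from $x_0$ and at least $N^{-3}$ from each other and from $\pm1$. We have $|z_j|\lesssim(|\tau_{j,1}|+|\tau_{j,2}|)/|\Phi'(c_j)|$. Lemma~\ref{lem:local}(b) does not use regularity of $\Phi$, so it gives
\[
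 A(\Omega)\lesssim N^{21/2}\bigl(\|e\|_{W^{n,2}}+N^{-50}A\bigr).
\]
Hence $A\le N^{11}$.

Choose a compact interval $K\subset\overline\Omega\setminus\{x_0\}$ that contains an endpoint of $\Omega$ and on which $f\not\equiv0$. Then $f$ vanishes on a nondegenerate subinterval $K_0$ of $K$. By \eqref{eq:coef}, $A(K)\le N^{-\epsilon/2}$. On $K$, the terms of $v$ with kinks outside $K$ sum to an entire function, which is bounded by $C_RN^{11}$ on the complex disc of radius $R\ge2$. Its Taylor polynomial $\pi$ of degree $k=\lceil12L/\log R\rceil$ approximates it on $[-1,1]$ to within $C_R/N$. Thus $\|f-\pi\|_{L^2(K)}\lesssim N^{-\epsilon/2}$. By the Chebyshev and Remez inequalities,
\[
 \|\pi\|_{L^2(K)}\le C^{k+1}\|\pi\|_{L^2(K_0)}\lesssim C^{k+1}N^{-\epsilon/2},
\]
with $C$ independent of $R$. For a large fixed $R$ this tends to zero, contradicting $f\not\equiv0$ on $K$.
\end{proof}

Under (H1) and (H2), Theorems~\ref{thm:upper} and~\ref{thm:lower} give the random half of the table in the introduction. For regular $\Phi$, \eqref{eq:global} also shows that the best approximant of a smooth target satisfies $\sum_j|z_j|\lep1$. The improved rates therefore do not require large output coefficients.

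\subsection{Quasi-Uniform Kinks, Complex Networks and Modulation Spaces}

\begin{corollary}[Quasi-uniform kinks]
Let $\Phi$ be regular on $\overline\Omega$, and let the $(p_j,q_j)$ lie in a fixed bounded set. Suppose that the kinks lie in $\Omega$, at distance at least $1/(C_1N)$ from each other and from $\pm1$. Suppose also that every subinterval of length $C_1/N$ contains a kink of each orientation. Then $E_N(f)\asymp N^{-(m+1-n)}$ for every nonzero real $f\in C^\infty(\overline\Omega)$.
\end{corollary}

\begin{proof}
Step 1 of the proof of Theorem~\ref{thm:upper}, with cells of length $\asymp1/N$, gives the upper bound without logarithms. Lemma~\ref{lem:local}(b) gives $|z_j|^2\lesssim N^a\rho(c_j;1/(C_1N))$, and hence $A(\Omega)^2\lesssim N^{a+1}\rho(\Omega)$. The lower bound follows as in Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{corollary}[Complex coefficients]
Assume \textup{(H1)} and \textup{(H2)}. For every $\Phi$ and every nonzero $f\in C^\infty(\overline\Omega;\mathbb C)$, the distance from $f$ to $\operatorname{span}_{\mathbb C}\{e^{-i\Phi}h_j\}$ is $N^{-7/3}$ in $L^2$ and $N^{-1}$ in $W^{1,2}$, up to logarithmic factors and with high probability.
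\end{corollary}

\begin{proof}
Multiplication by $e^{i\Phi}$ is an isomorphism of $W^{n,2}(\Omega)$. Apply both theorems with zero phase to the real and imaginary parts of $e^{i\Phi}f$.
\end{proof}

The space $V_N$ consists of the real parts of these complex networks. In \cite[Corollary 3.9]{HLLS}, taking the real part is used as a contraction. For a frozen random layer and $\Phi\ne0$, fitting only the real part raises the exponents from $7/3$ and $1$ to $193/51$ and $28/11$.

\begin{corollary}[STSAFT-modulation spaces]
Assume \textup{(H1)} and \textup{(H2)}, and let $M$ be at least the integer in Theorem~\ref{thm:upper}. Let $V_g$ be the short-time Fourier transform with a nonzero Schwartz window. Let $\mathcal B$ be the set of real $f$ with
\[
 \iint_{\R^2}|V_g(e^{i\Phi}f)(y,\xi)|(1+\xi^2)^{M/2}\,dy\,d\xi\le1.
\]
Then $\sup_{f\in\mathcal B}E_N(f)=N^{-\gamma+o(1)}$ in probability.
\end{corollary}

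\begin{proof}
The displayed integral is an equivalent norm on the space $M^{1,1}_{1\otimes v_M,A}$ of \cite{HLLS}. Differentiating the inversion formula for $V_g$ shows that $\mathcal B$ is bounded in $C^M(\overline\Omega)$. It also contains a nonzero function in $C_c^\infty(\Omega)$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}(ii).
\end{proof}

\section{Relation to the Numerical Experiments}\label{sec:exp}

In Experiments 1 and 2 of \cite{HLLS}, the bias is $b=1-\eta y+\varepsilon$ with $\varepsilon$ uniform on $[-0.65,0.65]$. In the coordinates \eqref{eq:neuron}, this means $p=(1+\varepsilon)/\eta$ and $y=c+p$. The region
\[
 c\in\Omega,\qquad 6\le|\eta|\le7,\qquad 0.1\le sp\le0.15
\]
lies within the sampled ranges, so (H1) holds. Theorem~\ref{thm:upper} thus applies to the exact least-squares problems underlying those experiments, including the stationary point of $\Phi(x)=\pi\lambda x^2$. For every fixed $\lambda\ne0$, the $W^{1,2}$ error is at most $N^{-28/11}$ up to logarithms, whether or not $\lambda$ equals the chirp rate of the target. This asymptotic advantage over linear splines is separate from the benefit of phase matching.

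The lower bounds do not apply to that sampling law, which places some kinks outside $\Omega$ and clips small slopes. The reported fits also use a finite grid and a ridge penalty, with $N\le256$. We therefore do not claim that the measured slopes are the exponents found here. Our results concern frozen hidden layers, and they leave the exact logarithmic factors undetermined.

\end{document}
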